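# Certify Relevant Sources: Near-Optimal Regret for Bandits with an Observation Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker consults $R$ of $D$ independent sources, each with at most $M$ values, and then takes one of $K$ actions. The mean rewards depend on an unknown set of at most $R$ sources. Atan and van der Schaar proved logarithmic regret for this problem when each relevant source has a visible effect on its own. We remove that condition and determine the minimax regret. For every fixed $R\ge2$ it is, up to logarithmic factors and truncation at the horizon $N$,

$$\sqrt{N\Big(KM^R+\tbinom DR\min\{KM^{R/2},\,K+M^R\}\Big)} .$$

The same holds for $R=1$ once $N\ge DM^{3/2}$. The best gap-free bound we know from earlier work has order $\sqrt{\binom DR KM^RN}$. Our policy also has logarithmic regret whenever exactly $R$ sources are relevant. On generic instances it makes a finite expected number of wrong source selections, and for Bernoulli rewards it attains the Lai–Robbins constant of an oracle that knows the relevant set.

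## I. Introduction

A clinician who can order only a few tests must learn which tests matter while also learning how to treat patients. Atan and van der Schaar [1] modelled this as a bandit problem with an observation budget. Their algorithm RS-UCB has regret $A_3\ln N+A_4$, where

$$A_3=8\sum\Delta^{-1}+128\,KMD\,\underline\delta_{\exp}^{-2}+8R\,p_{\min}^{-2}. \tag{1}$$

The sum runs over suboptimal context–action pairs, $p_{\min}$ is the least probability of a source value, and $\underline\delta_{\exp}$ measures the effect of a relevant source viewed alone.

This bound is infinite when sources matter only jointly, as in a parity. It also charges for source selection forever, and it leaves open the worst-case price of not knowing the relevant set.

We address these points with one anytime policy, Relevant Source Certification (RS-CERT). Under independence, an irrelevant source has no effect whatever it is observed with. Relevance can therefore be certified by a one-sided test, which needs far fewer samples than learning a table of rewards. The difficulty is to run such tests with little regret and with the right dependence on $K$.

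Our contributions are as follows.

- We prove the gap-free bound in the abstract (Theorem 1) and a lower bound that matches it up to logarithms for fixed $R$ (Theorem 4). The cost of discovery does not grow with $K$ in the range $M^{R/2}\le K\le M^R$.
- We prove logarithmic regret under Assumption 1 of [1] alone (Theorem 2). When $\underline\delta_{\exp}>0$, the discovery term involves neither $K$ nor $p_{\min}$.
- On generic instances we remove the discovery term from the coefficient of $\ln N$ (Theorem 3). This shows that the lower bound on wrong selections in [1] cannot hold as stated.

## II. Related Work

The model is that of [1]. The closest gap-free result is the Sim-OOS bound of Atan and van der Schaar [2], which treats observation and action as a two-step Markov decision process. Minimax reinforcement learning [3], applied to that process, improves the leading term to $\tilde O\big(\sqrt{\binom DRKM^RN}\big)$. These methods do not need independence, but they learn a reward table for every subset. Theorem 1 saves a factor of at least $\frac12\min\{\binom DR,M^{R/2}\}$ under the square root.

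Bouneffouf et al. [4] study feature budgets empirically. Tekin and van der Schaar [5] learn relevance when all sources are visible. A count of candidate subsets also governs causal bandits with unknown parents [6], where the learner sets the variables instead of observing them.

Foster, Krishnamurthy and Luo [7] and Kong, Valiant and Brunskill [8] showed that testing can be cheaper than learning in linear bandits with full observation. Marinov and Zimmert [9] derive model selection lower bounds from a detection problem. The closest precedent for Theorem 3 is due to Tirinzoni, Pirotta and Lazaric [10]: with full observation, representation learning is asymptotically free if optimal play exposes every wrong representation. Dong and Ma [11] attain implicitly defined optimal constants in general decision problems.

Several of our tools are borrowed. They are successive elimination [12], KL confidence intervals [13], reweighted collision statistics [14, 15], coordinate resampling from junta testing [16], Levin's division of work among scales [17], and random-sign mixtures for lower bounds [18].

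## III. Problem Formulation

### A. Preliminaries

Let $K,M\ge2$ and $1\le R<D$. The pairs $(x_t,y_t)\in[M]^D\times[0,1]^K$ are i.i.d. In round $t$ the policy selects $\mathcal O_t\subseteq[D]$ with $|\mathcal O_t|\le R$ and sees those coordinates of $x_t$. It then chooses $a_t\in[K]$ and receives $y_{t,a_t}$. It knows only $D,R,K,M$.

For $S\subseteq[D]$, let $p_S$ be the law of $x_S$ and let $f_S(z,a)=\mathbb E(y_a\mid x_S=z)$. Means are considered only at contexts of positive probability. Put $f=f_{[D]}$ and $f^*(x)=\max_af(x,a)$. We use

$$L=M^R,\qquad Q=\tbinom DR,\qquad H=\min\{K\sqrt L,\,K+L\},\qquad \Psi=KL+QH .$$

Note that $Q\ge D$, $\Psi\ge D\sqrt L$ and $QKL\le\Psi^2$. The letter $c$ denotes positive absolute constants, and $\mathrm{kl}$ is the Bernoulli relative entropy.

### B. Assumptions

**Assumption 1.** *The sources are independent, and the set $\mathcal R$ of coordinates on which $f$ depends has at most $R$ elements.*

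This holds throughout. The model of [1] is the case $|\mathcal R|=R$. For $d\in S$, write $\partial_df_S=f_S-f_{S\setminus\{d\}}$. Independence gives

$$\partial_df_S\equiv0\quad\text{whenever } d\notin\mathcal R. \tag{2}$$

A *$d$-pair on $S$* is a pair $(z,z')$ in which $z\sim p_S$ and $z'$ is obtained by redrawing coordinate $d$. Two rounds that observe $S$ produce one $d$-pair.

### C. Problem Definition

For a value $z$ of $x_{\mathcal R}$, let $\Delta(z,a)=f^*(z)-f(z,a)$. We minimize the expected regret

$$\mathrm{Reg}_N=\mathbb E\sum_{t\le N}\big[f^*(x_t)-f(x_t,a_t)\big],$$

which is the quantity bounded in Theorem 2 of [1].

## IV. Certificates for Relevance Discovery

RS-CERT alternates between searching for a set and exploiting it. Epoch $k\ge1$ consists of the rounds $2^{k-1}\le t<2^k$. A search launched at the start of epoch $k$ has *level* $h=k+\lceil\log_2(QKL)\rceil$. It *governs* epochs $k,\dots,2h$, which contain fewer than $4^h$ rounds.

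```
launch a search
for each epoch k = 1, 2, ... do
  in each round:
    if the current search has returned a set S, exploit S
    otherwise continue the search
  if k >= 2h, where h is the level of the current search, and
     (no set was returned, or S fails the audit of epoch k) then
    launch a new search at the start of epoch k+1
end for
```
Fig. 1: Pseudocode of RS-CERT

**Exploitation.** Each triple $(S,z,a)$ with $|S|=R$ keeps the rewards it has received in all exploitation rounds so far. Suppose it has count $s$ and running averages $\hat\mu_1,\dots,\hat\mu_s$. Its interval in epoch $k$ is

$$I(z,a)=\{\mu\in[0,1]:\ j\,\mathrm{kl}(\hat\mu_j,\mu)\le\beta_k+2\ln j\ \text{ for all }1\le j\le s\},$$

where $\beta_k=\ln(2^kk^2QKL)$.

Write $I\prec I'$ if both intervals are nonempty and $\max I<\min I'$. Action $a$ is *active* at $z$ if no $a'$ has $I(z,a)\prec I(z,a')$. To exploit $S$, observe $z=x_S$ and play an active action of least count.

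The set $S$ *passes the audit* at the end of an epoch if, for every $d\in S$, there are an action $a$ and contexts $z,z'$ differing only at $d$ with $I(z',a)\prec I(z,a)$.

**Search.** Put $\ell=c_0h$, where $c_0\ge2400$ is a sufficiently large absolute integer. The search keeps a certified set $C$, initially empty, and a size $m$, initially $D$. It runs in phases, each using fresh data and the parameters

$$\epsilon=\min\Big\{1,\ \ell^6\Big(\sqrt{\Psi/m}+DM/m\Big)\Big\},\qquad B(m)=m\epsilon,\qquad \eta=\frac{\epsilon}{8\ell}.$$

After a phase, the sources it certified join $C$. If there were none, $m$ doubles. When $|C|\ge R$, the search returns $R$ members of $C$. A phase has four steps.

*Step 1 (actions).* Observe $C$ for $m$ rounds. At each context $z$, sweep repeatedly through the surviving actions. After sweep $s$, drop those whose average trails the best by more than $4w_s$, where $w_s=\sqrt{\ell/s}$. Let the *default action* $b(z)$ be a final survivor. Let $A_\theta(z)$ consist of the actions not dropped at any sweep with $w_s\ge R\theta$.

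*Step 2 (marginals).* For each $d$, observe $C\cup\{d\}$ for $m/D$ rounds and play the default. Let $q_d(u)$ be the empirical frequency of the value $u$ plus $\tau=2R\ell D/m$. Put $q_T=\prod_{d\in T}q_d$.

The remaining steps use two tests for a source $d\notin C$.

A **collision probe** $(T,d,a,n)$, with $d\in T$, observes $T$ and comes in two forms.

- The *plain* probe always plays $a$, and we set $\chi\equiv1$.
- The *$\theta$-masked* probe has $T\supseteq C$ and $\chi(z)=\mathbb I\{a\in A_\theta(z_C)\}$. It plays $a$ if $\chi=1$ and the default otherwise.

Two rounds give a $d$-pair $(z,z')$ and the reward $y$ obtained at $z$. With $e_z$ denoting unit vectors, form

$$\phi=\chi(z)\,y\,\Big(\frac{e_z}{\sqrt{q_T(z)}}-\frac{e_{z'}}{\sqrt{q_T(z')}}\Big).$$

Let $Z$ be the inner product of two independent averages of $n$ such vectors. Compute $2\ell$ independent copies of $Z$, and certify $d$ if at least $\ell$ of them exceed $32M^{|T|/2}/n$. The probe takes $8\ell n$ rounds.

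A **ticket probe** $(S,d,\theta)$ observes $S\supseteq C$. Playing the default, it first draws $J=\lceil\ell^2K\theta/\eta\rceil$ tickets $(z,z',a)$. Each consists of a $d$-pair and an independent uniform action. Every ticket with $a\in A_\theta(z_C)$ files two requests, one at $z$ and one at $z'$, each for $8\ell/\theta^2$ rewards of $a$.

The probe then runs for $\lceil\ell^4(K+L)/\eta^2\rceil$ rounds. In each round it serves one unfilled request at the observed context, or plays the default if there is none. It certifies $d$ if some ticket has both requests filled and their averages differ by more than $\theta/2$.

*Step 3 (plain tests).* For every $T$ with $|T|\le R$, every $d\in T\setminus C$ and every $a\in[K]$, run a plain probe with $n=\lfloor B(m)/(40\ell a^2D^{|T|})\rfloor$, unless $n=0$.

*Step 4 (low-regret tests).* Skip this step if $\epsilon=1$. Otherwise let $\Theta$ be the set of powers of two in $(\eta/2,1]$. For every $S\supseteq C$ of size $R$, every $d\in S\setminus C$ and every $\theta\in\Theta$, run the following *unit*.

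- If $K+L\le K\sqrt L$, run the ticket probe $(S,d,\theta)$.
- Otherwise, for each $j\in\{1,2,4,\dots\}$ with $j\le K$, draw $\lceil\ell K/j\rceil$ independent uniform actions. For each drawn action $a$, run the $\theta$-masked probe $(S,d,a,\lceil\ell^3j\sqrt L/(\eta\theta)\rceil)$.

## V. Analysis of RS-CERT

### A. Preliminaries

As usual, the successive rewards of a context–action pair, or of a request, are read from an i.i.d. sequence drawn in advance. Let $\mathcal E_k$ be the event that all exploitation intervals with threshold $\beta_k$ contain their means at all counts. The Chernoff–Hoeffding bound gives

$$\mathbb P(\mathcal E_k^c)\le QKL\sum_{j\ge1}2e^{-\beta_k}j^{-2}\le4\cdot2^{-k}k^{-2}. \tag{3}$$

Put $\gamma_k=\beta_k+2k\ln2$.

**Lemma 1.** *On $\mathcal E_k$ the following hold.*

*(i) A set that passes the audit of epoch $k$ equals $\mathcal R$.*

*(ii) Suppose the policy exploits $\mathcal R$ in epoch $k$ and plays an action of count $s\ge1$ at $z$. Then every action $a$ active at $z$ at that moment has $\Delta(z,a)^2\le8\gamma_k/s$.*

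*Proof.* By (2), all $R$ members of a set that passes are relevant. This gives (i). For (ii), all active actions have counts in $[s,2^k]$. By Pinsker's inequality their intervals have length at most $2\sqrt{\gamma_k/(2s)}$. An optimal action is active, and the intervals of two active actions intersect. □

The next four lemmas concern one phase, conditionally on the preceding history. If a phase is interrupted, we analyze it as though it were completed, which can only add regret.

Every phase that starts has $m\le2\cdot4^h$. Also $D,M,K,L,Q\le2^h$ and $R\le h$. If $\epsilon<1$ then $\eta\ge m^{-1/2}$, so $|\Theta|\le\ell$. Define

$$g(z,a)=\max_{a'}f_C(z,a')-f_C(z,a),\qquad \Gamma=\mathbb Ef^*(x)-\mathbb E\max_af_C(x_C,a).$$

An action rule $\pi(x_C)$ has expected regret $\Gamma+\mathbb Eg(x_C,\pi(x_C))$ per round. By Jensen's inequality, $\Gamma$ does not increase as $C$ grows.

Let $n_z$ be the number of visits to $z$ in Step 1. Put $W(z)=9\sqrt{K\ell/(n_z+1)}$ and $\bar W=\sum_zp_C(z)W(z)$. Call a context *heavy* if each of its coordinate values has probability at least $4R\tau$.

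**Lemma 2.** *We have $\mathbb E\bar W\le9\sqrt{KL\ell/m}$. Outside an event of probability $2(KLm+DM)e^{-\ell}$, the following hold.*

*(i) The set $A_\theta(z)$ contains every $a$ with $g(z,a)\le2R\theta$, and its members have $g(z,a)\le9R\theta+W(z)$. Also $g(z,b(z))\le W(z)$. The values of $g$ incurred in Step 1 sum to at most $18\sqrt{KL\ell m}$.*

*(ii) For $|T|\le R$, we have $q_T\ge p_T/2$ everywhere and $q_T\le3p_T$ on heavy contexts. The other contexts have total probability at most $\nu=8R^3\ell DM/m$.*

*Proof.* The first claim follows from $\mathbb E(n_z+1)^{-1}\le(mp_C(z))^{-1}$ and Cauchy–Schwarz.

By Hoeffding's inequality, we may assume that every average of $s$ rewards in Step 1 is within $w_s$ of its mean. An action dropped at sweep $s$ then has $g>2w_s$, so best actions survive. An action that survives $s\ge1$ sweeps has $g\le6w_s\le9\sqrt{\ell/(s+1)}$. The last bound is trivially valid for $s=0$ too.

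A member of $A_\theta(z)$ has survived at least $\min\{\lfloor\ell/(R\theta)^2\rfloor,\lfloor n_z/K\rfloor\}$ sweeps, and $b(z)$ at least $\lfloor n_z/K\rfloor$. The action played at the $i$th visit to $z$ has $g\le9\sqrt{K\ell/i}$. Summing over visits and contexts completes (i).

By Bernstein's inequality, we may assume that every empirical frequency in Step 2 is within

$$\sqrt{2p\ell D/m}+\ell D/m\le p/(2R)+\tau$$

of its mean $p$. Thus $q_d\ge(1-\frac1{2R})p_d$ everywhere, and $q_d\le(1+\frac1R)p_d$ where $p_d\ge4R\tau$. Multiply over $d\in T$. A union bound gives probability at most $RM\cdot4R\tau=\nu$ to the contexts that are not heavy. □

**Lemma 3.** *Suppose Lemma 2(ii) holds. For a collision probe $(T,d,a,n)$, put*

$$V=\mathbb E\big[\chi(x_T)\,\mathbb I\{x_T\text{ heavy}\}\,\partial_df_T(x_T,a)^2\big].$$

*If $d\notin\mathcal R$, the probe certifies $d$ with probability at most $e^{-\ell}$. If $nV\ge1200M^{|T|/2}$, it certifies $d$ with probability at least $1-e^{-\ell}$.*

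*Proof.* Since $\chi$ does not depend on coordinate $d$, the mean $\mu$ of $\phi$ has entries

$$\mu(z)=\chi(z)\,p_T(z)\,\partial_df_T(z,a)/\sqrt{q_T(z)}.$$

Hence $\|\mu\|^2\ge V/3$, and $\mu=0$ if $d\notin\mathcal R$. Both $z$ and $z'$ have law $p_T$, so for every vector $v$,

$$\mathbb E\langle\phi,v\rangle^2\le4\sum_z p_T(z)v(z)^2/q_T(z)\le8\|v\|^2 .$$

The covariance $\Sigma$ of $\phi$ therefore has operator norm at most $8$. With $\kappa=M^{|T|/2}/n$,

$$\mathbb EZ=\|\mu\|^2,\qquad \operatorname{Var}Z=\frac{2\mu^\top\Sigma\mu}{n}+\frac{\operatorname{tr}\Sigma^2}{n^2}\le16\kappa\|\mu\|^2+64\kappa^2 .$$

If $\mu=0$ or $\|\mu\|^2\ge400\kappa$, Chebyshev's inequality puts $Z$ on the wrong side of $32\kappa$ with probability at most $1/16$. At least $\ell$ of the $2\ell$ copies err with probability at most $4^\ell16^{-\ell}\le e^{-\ell}$. □

The next lemma attributes a loss in value to one source and one scale. It controls the suboptimality of the action involved, which makes testing cheap. It also controls the probabilities of the contexts involved, which lets requests be filled.

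**Lemma 4.** *Suppose $C\subseteq\mathcal R\subseteq S$, $|S|=R$ and $\Gamma>\epsilon$. There are $d\in S\setminus C$ and $\theta\in\Theta$ such that, with probability at least $2\eta/(\ell\theta)$, a $d$-pair $(z,z')$ on $S$ has both of these properties:*

*(a) $z$ and $z'$ are heavy, and each has probability at least $\eta^2/(4L\theta^2)$;*

*(b) some action $a$ has $|f_S(z,a)-f_S(z',a)|\ge\theta$ and $g(z_C,a)\le2R\theta$.*

*Proof.* Draw $z^0\sim p_S$ and redraw the coordinates of $S\setminus C$ one at a time. This gives $z^1,\dots,z^r$ with $r\le R$, all sharing the same restriction $z_C$. Each $(z^{i-1},z^i)$ is a $d$-pair for the redrawn coordinate, and $\mathbb E[f_S(z^r,a)\mid z^0]=f_C(z_C,a)$. By Jensen's inequality and $g\ge0$,

$$\begin{aligned}\Gamma&=\mathbb E\max_a\big[f_S(z^0,a)-f_C(z_C,a)-g(z_C,a)\big]\\&\le\sum_{i=1}^r\mathbb E\max_a\Big[f_S(z^{i-1},a)-f_S(z^i,a)-\frac{g(z_C,a)}R\Big].\end{aligned}$$

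For a $d$-pair, let $X$ be the largest value of $|f_S(z,a)-f_S(z',a)|$ among the actions for which this value is at least $g(z_C,a)/R$. Such actions exist, since some action has $g=0$. Each maximum in the last sum is at most the corresponding $X$. Hence some $d$ has $\mathbb EX\ge\epsilon/R\ge8\eta$.

Put $v(z)=\eta/\sqrt{Lp_S(z)}$, so that $\mathbb Ev(z)\le\eta$. Pairs with $X\le\max\{\eta,v(z),v(z')\}$ contribute at most $3\eta$ to $\mathbb EX$. Pairs with a member that is not heavy contribute at most $2\nu\le16\epsilon/\ell^2\le\eta$.

The remaining pairs contribute at least $4\eta$, and each has $X\in[\theta,2\theta)$ for some $\theta\in\Theta$. As $|\Theta|\le\ell$, one of these classes has probability at least $2\eta/(\ell\theta)$. On that class, $v(z),v(z')<2\theta$ gives (a), and the action attaining $X$ gives (b). □

For the distribution-dependent bounds, let $\delta(T,d,a)=\mathbb E|\partial_df_T(x_T,a)|$. When $\mathcal R\ne\emptyset$, put

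$$G=\max_{d\in\mathcal R}\ \min_{\substack{T\ni d,\ |T|\le R\\ a\in[K]}}\Big\{\frac{a^2(D\sqrt M)^{|T|}}{\delta(T,d,a)^2}+\frac{R^3DM}{\delta(T,d,a)}\Big\}.$$

The choice $T=\mathcal R$ shows that $G$ is finite.

**Lemma 5.** *A phase that starts with $C\subseteq\mathcal R$ lasts at most $4m$ rounds and has expected regret at most $c\,m(\Gamma+\epsilon)$. With probability at least $1-2^{-10h}$:*

*(i) it certifies only relevant sources;*

*(ii) if $\Gamma>\epsilon$, it certifies some source;*

*(iii) if $\mathcal R\neq\emptyset$ and $B(m)\ge10^6\ell G$, it certifies all of $\mathcal R\setminus C$.*

*Proof. Length.* Steps 1 and 2 take $m$ rounds each. Step 3 takes at most

$$\frac{B(m)}5\sum_aa^{-2}\sum_T|T|D^{-|T|}\le\frac{\pi^2e}{30}B(m)\le B(m)\le m$$

rounds. In Step 4, put $U_\theta=32\ell^6H/(\eta\theta)$ and $U=64\ell^6H/\eta^2\ge U_\theta$. A unit of collision probes lasts at most

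$$\ell\cdot\frac{2\ell K}{j}\cdot8\ell\cdot\frac{2\ell^3j\sqrt L}{\eta\theta}=U_\theta$$

rounds. A ticket unit has $J\le2\ell^2K\theta/\eta$, so it lasts at most $U$ rounds and requests at most $U_\theta$ rewards. There are at most $Q\ell^2$ units. Since $\epsilon^2\ge\ell^{12}QH/m$ whenever Step 4 runs,

$$Q\ell^2U=\frac{4096\,\ell^{10}QH}{\epsilon^2}\le m,\qquad Q\ell^2\cdot9R\theta U_\theta\le\frac{2304\,\ell^{10}QH}{\epsilon}\le m\epsilon. \tag{4}$$

*Regret.* The claim is trivial if $\epsilon=1$, so let $\epsilon<1$. Condition on an outcome of Step 1 that satisfies Lemma 2(i). A default round costs at most $\Gamma+\bar W$ in expectation, and a masked round at most $\Gamma+\bar W+9R\theta$.

In a ticket probe, regret is nonnegative in every round. We may therefore charge the default in every round and, in addition, charge every requested reward. A reward requested at $(z,a)$ costs $\mathbb E[f^*(x)-f(x,a)\mid x_S=z]$. Each context of a ticket has law $p_S$ and is independent of $a$, and filing depends only on $(z_C,a)$. Averaging over the ticket bounds the charge per reward by $\Gamma+\bar W+9R\theta$.

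By (4), Step 4 costs at most $2m(\Gamma+\bar W)+m\epsilon$. Step 3 costs at most $m\epsilon$. Lemma 2 and $\sqrt{KL\ell/m}\le\epsilon$ bound $\mathbb E\bar W$ and the cost of Steps 1 and 2. For large $c_0$, the exceptional event of Lemma 2 contributes at most $1\le m\epsilon$.

*Probability.* Below we exclude at most $2^{ch}$ events, including those in the proof of Lemma 2, each of probability at most $2e^{-\ell}$. This $c$ does not depend on $c_0$, because there are at most $4m$ probes and tickets. For large $c_0$ the total probability is at most $2^{-10h}$.

*Part (i).* Lemma 3 covers collision probes. By Hoeffding's inequality, we may assume that every filled request has error less than $\theta/4$. By (2), no ticket then certifies an irrelevant source.

*Part (ii).* Here $\epsilon<1$, so Step 4 runs. Fix $S\supseteq\mathcal R$ of size $R$, take $d,\theta$ from Lemma 4, and consider their unit. By Lemma 2(i), the action in Lemma 4(b) belongs to $A_\theta(z_C)$.

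Suppose first that the unit uses collision probes. Let $V_a$ be the quantity of Lemma 3 for action $a$. Since

$$f_S(z,a)-f_S(z',a)=\partial_df_S(z,a)-\partial_df_S(z',a),$$

Lemma 4 gives $4\sum_aV_a\ge\theta^2\cdot2\eta/(\ell\theta)$. Sort the values as $V_{(1)}\ge V_{(2)}\ge\cdots$. Then $\sum_aV_a\le\sum_jjV_{(j)}$, where $j$ runs over the at most $\ell$ powers of two up to $K$. Hence some such $j$ has $V_{(j)}\ge\eta\theta/(2\ell^2j)$.

Except with probability $e^{-\ell}$, one of the top $j$ actions is drawn for this $j$. Its probe has $nV_a\ge\ell\sqrt L/2\ge1200\sqrt L$, and Lemma 3 applies.

Suppose instead that the unit is a ticket probe, and let $n$ be its number of serving rounds. With probability at least $2\eta/(K\ell\theta)$, a ticket satisfies (a) and carries an action as in (b). Such a ticket is drawn except with probability $e^{-2\ell}$.

The number of requests at a context of probability $p$ is bounded by a sum of two $\mathrm{Bin}(J,p)$ variables. By Chernoff's bound, we may assume it is at most $4Jp+2\ell$ at every context. If $p\ge\eta^2/(4L\theta^2)$, then $np\ge\ell^4/4$, so we may also assume that the context is visited at least $np/2$ times. The number of rewards requested there is at most

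$$\frac{8\ell}{\theta^2}(4Jp+2\ell)\le\frac{128\ell^3Kp}{\eta^2}+\frac{64\ell^2Lp}{\eta^2}\le\frac{np}2 .$$

Both requests of our ticket are thus filled. Their means differ by at least $\theta$, so $d$ is certified.

*Part (iii).* For $d\in\mathcal R\setminus C$, take $T,a$ attaining the minimum in $G$, and write $\delta=\delta(T,d,a)$. From $m\ge B(m)\ge10^6\ell G$ we get $\nu\le\delta/2$. By Cauchy–Schwarz, the plain probe has $V\ge(\delta-\nu)^2\ge\delta^2/4$. It also has $n\ge10^6M^{|T|/2}/(80\delta^2)$, so Lemma 3 applies. □

Say that a phase *fails* if one of (i)–(iii) is violated. Call it *regular* if no earlier phase of the same search failed. Regular phases start with $C\subseteq\mathcal R$. A search has at most $2h+2+R\le5h$ phases, so it contains a failure with probability at most $16^{-h}$.

Put $\Lambda_N=\ln(NQKL)$. The levels launched by round $N$ are at most $c\Lambda_N$, and each is at least twice the previous one.

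**Lemma 6.** *Suppose that, in a search of level $h$, every regular phase begun by round $N$ has $m\le\bar m_h$, where $\bar m_h$ is deterministic. Then*

$$\mathrm{Reg}_N\le c+c\,(R+\ln M)\,\mathbb E\sum_hB(\bar m_h)+c\min\Big\{\Lambda_N\sum_{\Delta(z,a)>0}\frac1{\Delta(z,a)},\ \sqrt{\Lambda_NKLN}\Big\}.$$

*Here $h$ runs over the levels launched by round $N$, and $B$ is evaluated at level $h$.*

*Proof. Regular phases.* Such a phase has $\Gamma\le2\epsilon$. For $m=D$ this holds because $\epsilon=1$. Otherwise an earlier phase of size $m/2$ certified nothing, and the claim follows from Lemma 5(ii) and the monotonicity of $\Gamma$. A regular phase therefore has expected regret at most $cB(m)$.

At most $R$ phases certify something, and the others have distinct sizes. We sum $B$ over those sizes in three ranges.

- For $m\le DM$, we have $B(m)=m$.
- At most $1+\log_2M$ sizes lie in $(DM,DM^2]$.
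- For $m>DM^2$, we have $DM\le\sqrt{\Psi m}$. So $B(m)$ is within a factor $2$ of $\min\{m,\ell^6\sqrt{\Psi m}\}$, which grows by at least $\sqrt2$ when $m$ doubles.

Since $B$ is increasing, the regular phases of one search cost at most $c(R+\ln M)B(\bar m_h)$.

*Exceptional rounds.* The epochs governed by searches that contain a failure cost at most $\sum_h4^h16^{-h}\le1$ in expectation. By (3), the epochs $k$ in which $\mathcal E_k$ or $\mathcal E_{k-1}$ fails cost at most $c$.

*Remaining rounds.* These exploit a set that was returned by a search without failure, or that passed the previous audit. By Lemmas 5(i) and 1(i), this set is $\mathcal R$. By Lemma 1(ii), a suboptimal pair $(z,a)$ is played $n_{z,a}\le c\Lambda_N/\Delta(z,a)^2$ times in these rounds. This gives the first term of the minimum. The second follows from $\Delta(z,a)\,n_{z,a}\le\sqrt{c\Lambda_Nn_{z,a}}$ and Cauchy–Schwarz. □

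### B. Distribution-Independent Regret Analysis of RS-CERT

**Theorem 1.** *(Gap-Free Regret Bound) For every instance and every $N$, RS-CERT satisfies*

$$\mathrm{Reg}_N\le c\,\ln^7(2N)\Big(\sqrt{\Psi N}+DM\,\mathbb I\{R=1\}\Big).$$

*Proof.* The bound is trivial if $N\le\Psi$. Otherwise $\Lambda_N\le3\ln N$, and every phase begun by round $N$ has $m\le2N$. Apply Lemma 6 with $\bar m_h=2N$. We have

$$(R+\ln M)\,B(2N)\le c\,h^7\big(\sqrt{\Psi N}+DM\big),$$

and $\sum_hh^7\le c\Lambda_N^7$ because the levels at least double. If $R\ge2$, then $DM\le\Psi\le\sqrt{\Psi N}$. □

### C. Distribution-Dependent Regret Bounds

**Theorem 2.** *(Logarithmic Regret Bound) If $|\mathcal R|=R$, then for every $N$, RS-CERT satisfies*

$$\mathrm{Reg}_N\le c\Big[\sum_{\Delta(z,a)>0}\frac1{\Delta(z,a)}+(R+\ln M)\,G\Big]\ln(NQKL).$$

*Proof.* Let $\bar m_h$ be the first size with $B(\bar m_h)\ge10^6\ell G$. Since $B(D)=D\le G$ and $B(2m)\le2B(m)$, we have $B(\bar m_h)\le2\cdot10^6\ell G$. By Lemma 5(iii), a regular phase of this size either ends the search or fails. Apply Lemma 6 and $\sum_hh\le c\Lambda_N$. □

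In our notation, $\underline\delta_{\exp}=\min_{d\in\mathcal R}\mathbb E\min_a|\partial_df_{\{d\}}(x_d,a)|$. Taking $T=\{d\}$ and $a=1$ gives

$$G\le D\sqrt M\,\underline\delta_{\exp}^{-2}+R^3DM\,\underline\delta_{\exp}^{-1}.$$

Compared with (1), $K$ and $p_{\min}$ disappear from the discovery term, and $\sqrt M$ replaces $M$ in front of $\underline\delta_{\exp}^{-2}$. The price is larger constants and the displayed factors in $R$ and $\ln M$. On most instances the discovery term does not contribute asymptotically at all.

**Theorem 3.** *(Bounded Source Selection) Suppose $|\mathcal R|=R$ and each value $z$ of $x_{\mathcal R}$ has a unique optimal action $a^*(z)$. Suppose also that the map $z\mapsto(a^*(z),f^*(z))$ depends on every coordinate. Then RS-CERT satisfies*

$$\mathbb E\sum_{t=1}^\infty\mathbb I\{\mathcal O_t\ne\mathcal R\}<\infty,\qquad \limsup_{N\to\infty}\frac{\mathrm{Reg}_N}{\ln N}\le c^*:=\sum_z\sum_{a\ne a^*(z)}\frac{\Delta(z,a)}{\mathrm{kl}(f(z,a),f^*(z))}.$$

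*Proof.* In this proof, implied constants may depend on the instance, and $k$ is large. Let $\mathcal F_k$ be the event that all of the following hold:

- the event $\mathcal E_k$ occurs;
- the policy exploits $\mathcal R$ throughout the second half of epoch $k$;
- each $z$ occurs at least $2^{k-3}p_{\mathcal R}(z)$ times in that half.

We first show that $\mathbb P(\mathcal F_k^c)=O(2^{-k}k^{-2})$. We have $B(m)=m$ for $m\le\ell^6$, so the size $\bar m_h$ in the proof of Theorem 2 is $O(h)$ for large $h$. A search without failure then returns $\mathcal R$ within $O(h)$ rounds, which is before the middle of its first epoch.

If epoch $k$ is governed by a search, that search has level $h\ge k/2$. The probability of a failure at any such level is at most $2\cdot4^{-k}$. If epoch $k$ is not governed, the audit of epoch $k-1$ was passed, and on $\mathcal E_{k-1}$ the exploited set is $\mathcal R$. The claim now follows from (3) and Chernoff's bound.

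Next we show that the audit of epoch $k$ is passed on $\mathcal F_k$. By Lemma 1(ii), exploitation makes $O(k)$ suboptimal plays in that epoch. So each $a^*(z)$ is played at a count $\Omega(2^k)$, and by Lemma 1(ii) it is then the only active action at $z$. Intervals only shrink within an epoch, and $\prec$ is transitive. At the end of the epoch, therefore,

$$I(z,a)\prec I(z,a^*(z))\quad\text{for all }z\text{ and all }a\ne a^*(z). \tag{5}$$

Fix $d\in\mathcal R$. Choose $z,z'$ that differ only at $d$ and have different values of $(a^*,f^*)$. If $a^*(z)=a^*(z')$, this action has different means at $z$ and $z'$. Its two intervals have vanishing length, so they separate. If $a^*(z)\ne a^*(z')$, order the pair so that $\min I(z,a^*(z))\ge\min I(z',a^*(z'))$. Then (5) at $z'$ gives $I(z',a^*(z))\prec I(z,a^*(z))$.

Thus, on $\mathcal F_k$, all of epoch $k+1$ exploits $\mathcal R$. The first assertion follows from $\sum_k2^k\mathbb P(\mathcal F_k^c)<\infty$.

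For the second, the epochs $k+1$ in which $\mathcal F_k\cap\mathcal E_{k+1}$ fails have finite total expected regret. Fix a small $\zeta>0$. In the other late epochs, $\min I(z,a^*(z))\ge f^*(z)-\zeta$. A suboptimal $a$ can then be played at count $s\ge1$ only if

$$\hat\mu_s>f(z,a)+\zeta\qquad\text{or}\qquad s\,\mathrm{kl}\big(f(z,a)+\zeta,\,f^*(z)-\zeta\big)\le\beta_{k+1}+2\ln s .$$

The first case holds for at most $\sum_se^{-2s\zeta^2}<\infty$ counts in expectation. Up to round $N$, the second forces

$$s\le\frac{(1+o(1))\ln N}{\mathrm{kl}(f(z,a)+\zeta,\,f^*(z)-\zeta)}.$$

Sum over $(z,a)$ with weights $\Delta(z,a)$ and let $\zeta\to0$. □

**Remark 1.** The hypotheses of Theorem 3 hold for Lebesgue-almost every table of means on $R$ nonconstant sources. They also hold in the two-source example of [1, Theorem 3] with $\nu_1=\nu_2=1/2$ and $\delta_1=\delta_2>0$. That theorem asserts $\Omega(\ln N)$ selections of the irrelevant source. RS-CERT makes $O(1)$ such selections in expectation, and it has logarithmic regret on the whole model of [1]. So the assertion cannot hold as stated. Its proof sketch compares with an instance that has no relevant source, which lies outside that model.

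### D. Lower Bounds

Let $L_0=\lfloor M/2\rfloor^R$ and $H_0=\min\{K\sqrt{L_0},K+L_0\}$. Then $H_0\ge3^{-R}H$.

**Theorem 4.** *(Minimax Lower Bound) For every policy and every $N$, some instance with Bernoulli rewards has*

$$\mathrm{Reg}_N\ge c\min\Big\{N,\ \sqrt{N(KL+QH_0)}\Big\}.$$

*Proof.* It suffices to prove the bound for $QH_0$ and for $KL$ separately. We use $\mathrm{kl}(\frac12,\frac{1\pm\rho}2)\le\rho^2$ for $0\le\rho\le\frac12$.

*Instances for the term $QH_0$.* Let each source be $x_d=(u_d,v_d)$, uniform on $[\lfloor M/2\rfloor]\times\{\pm1\}$. For a set $T$ of size $R$, call the $L_0$ values of $u_T$ *blocks*. Independently for each block $u$, draw a uniform action $\alpha(u)$ and a uniform sign $\omega(u)$. Set

$$f(x,a)=\frac12+\frac\rho2\,\mathbb I\{a=\alpha(u_T)\}\,\omega(u_T)\prod_{d\in T}v_d,\qquad \rho^2=\min\Big\{\frac14,\frac{QH_0}{54N}\Big\}.$$

Let $\bar P$ be the resulting mixture, and let $P_0$ be the law under which all rewards are fair coins.

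If $\mathcal O_t\ne T$, some sign $v_d$ with $d\in T$ is unseen. Such a round has the same conditional law as under $P_0$, and its expected regret is $\rho/4$.

Let $N_T$ count the rounds that observe $T$. Choose $T$ with $\mathbb E_0N_T\le N/Q$, and put $n=\lfloor3N/(2Q)\rfloor$. Then $n\le3N/4$ and $n\rho^2\le H_0/36$. Markov's inequality gives $P_0(N_T\le n)\ge1/3$.

Rounds that do not observe $T$ can be simulated. Hence the event $\{N_T\le n\}$ can be decided by a randomized adaptive experiment of exactly $n$ rounds, all observing $T$. We show that $\bar P$ and $P_0$ are within total variation $1/6$ in any such experiment. The average regret is then at least $\frac\rho4\cdot\frac N4\cdot\frac16$, as required.

*Case $K\ge L_0$.* By convexity and the chain rule, $\mathrm{KL}(P_0\|\bar P)\le n\rho^2/K\le1/18$. Pinsker's inequality gives the claim.

*Case $K<L_0$.* Now $n\rho^2\le L_0$. Let $\xi_t=(2y_{t,a_t}-1)\prod_{d\in T}v_{t,d}$. For a block $u$, let $\Pi_a^\pm$ be the product of $1\pm\rho\xi_t$ over the rounds so far with block $u$ and action $a$. Put

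$$\lambda_a=\tfrac12(\Pi_a^++\Pi_a^-),\qquad \sigma_a=\tfrac12(\Pi_a^+-\Pi_a^-),\qquad Y_u=\frac1K\sum_a\lambda_a .$$

Then $d\bar P/dP_0=\prod_uY_u$. Let $P^u$ be the mixture in which the rewards of block $u$ are replaced by fair coins, so that $d\bar P/dP^u=Y_u$.

A round with block $u$ and action $a$ adds $\rho\xi_t\sigma_a$ to $\lambda_a$ and adds $\rho\xi_t\lambda_a$ to $\sigma_a$. Under $P^u$, these are martingale increments. Moreover,

$$\lambda_a^2=\Pi_a^+\Pi_a^-+\sigma_a^2\le1+\sum_{a'}\sigma_{a'}^2 .$$

Let $F_t$ be the $P^u$-expectation of $\sum_a\sigma_a^2$ after $t$ rounds. Block $u$ occurs with probability $1/L_0$, independently of the past. So, however the actions are chosen,

$$F_0=0,\qquad F_{t+1}\le F_t+\frac{\rho^2}{L_0}(1+F_t).$$

It follows that $F_t\le e^{t\rho^2/L_0}-1\le2t\rho^2/L_0$ for $t\le n$. By orthogonality of martingale increments,

$$\mathbb E^uY_u^2-1\le\frac{\rho^2}{L_0K^2}\sum_{t<n}F_t\le\frac{n^2\rho^4}{K^2L_0^2}.$$

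Using $\ln Y_u\le Y_u-1$, we obtain

$$\mathrm{KL}(\bar P\|P_0)=\sum_u\bar{\mathbb E}\ln Y_u\le\sum_u\big(\mathbb E^uY_u^2-1\big)\le\frac{n^2\rho^4}{K^2L_0}\le\frac1{36^2}.$$

Pinsker's inequality again gives the claim.

*The term $KL$.* This is the standard tabular argument. Let the sources be uniform on $[M]$, fix $T$ of size $R$, and reveal $x_T$ for free. At each context $z$, an independent uniform action $\alpha(z)$ has mean $(1+\rho)/2$ and the others have mean $1/2$. Take $\rho^2=\min\{\frac14,\frac{KL}{8N}\}$.

Compare with the instance in which all means at $z$ are $1/2$. Averaged over $\alpha(z)$, the divergence between the two histories is at most $N\rho^2/(KL)\le1/8$. By Pinsker's inequality, in any round with context $z$ the policy plays $\alpha(z)$ with probability at most $1/K+1/4\le3/4$. The average regret is at least $N\rho/8$. □

**Corollary 1.** *For fixed $R\ge2$, the minimax regret is $\min\{N,\sqrt{\Psi N}\}$, up to a constant depending on $R$ and a power of $\ln(2N)$. For $R=1$ the same holds when $N\ge DM^{3/2}$.*

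*Proof.* Combine Theorems 1 and 4. For $R=1$, the inequalities $\Psi\ge D\sqrt M$ and $N\ge DM^{3/2}$ give $DM\le\sqrt{\Psi N}$. □

We next show that the constant in Theorem 3 is optimal and that its last hypothesis cannot be dropped. Call a policy *consistent* if its regret is $o(N^\alpha)$ for every $\alpha>0$ on every instance with $|\mathcal R|=R$.

**Proposition 1.** *Consider any consistent policy.*

*(i) On an instance as in Theorem 3 with Bernoulli means in $(0,1)$, we have $\liminf\mathrm{Reg}_N/\ln N\ge c^*$.*

*(ii) Let $R=1$ and $K=2$, and let the sources be uniform signs. Let the Bernoulli means of actions 1 and 2 be $0.5$ and $0.4+\delta x_1$, with $0<\delta\le0.05$. Then $c^*$ is bounded by an absolute constant, but $\liminf\mathrm{Reg}_N/\ln N\ge c\min\{D,\delta^{-2}\}$.*

*Proof.* We use the change of measure of Lai and Robbins [19]. If an event has probability $1-o(1)$ under $P$ and at most $N^{-1+o(1)}$ under $P'$, data processing gives $\mathrm{KL}(P\|P')\ge(1-o(1))\ln N$.

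For (i), raise one suboptimal mean $f(z,a)$ to a value $\mu$ slightly above $f^*(z)$, chosen so that all $R$ sources stay relevant. Include the full vectors $x_t$ in the history, and let $n_{z,a}$ count the plays of $a$ at $z$. By consistency, the event $\{n_{z,a}<Np_{\mathcal R}(z)/2\}$ has the required probabilities. The divergence equals $\mathbb En_{z,a}\cdot\mathrm{kl}(f(z,a),\mu)$. Let $\mu\downarrow f^*(z)$ and sum over $(z,a)$ with weights $\Delta(z,a)$.

For (ii), all gaps lie in $[0.05,0.15]$, which bounds $c^*$. For $d\ne1$, compare with the instance in which action 2 has mean $0.4+0.2x_d$. Use the event that action 2 is played fewer than $N/4$ times. Let $n_d$ be the expected number of plays of action 2 while observing source $d$. The divergence of the observed histories is at most $c(\delta^2n_1+n_d)$. So for large $N$, either $n_1\ge c\delta^{-2}\ln N$, or $n_d\ge c\ln N$ for every $d\ne1$. Each play of action 2 costs at least $0.05$. □

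## VI. Extension to Action-Dependent Relevant Sources

Suppose action $a$ depends on its own set $\mathcal R(a)$, and the union of these sets has size $R$, as in Section VI of [1]. Assumption 1 holds with $\mathcal R$ equal to the union. Theorems 1–3 therefore apply with no change to the policy.

If the action-dependent gap $\delta_{\min}$ of [1] is positive, take $T=\{d\}$ and an action $a$ with $d\in\mathcal R(a)$. This gives

$$G\le K^2D\sqrt M\,\delta_{\min}^{-2}+R^3DM\,\delta_{\min}^{-1}.$$

The corresponding term for GRS-UCB in [1] is $32K^2DM\delta_{\min}^{-2}$.

## VII. Conclusion and Future Work

With independent sources, a candidate set only has to be tested, at a cost governed by $\min\{KM^{R/2},K+M^R\}$. Learning its reward table would cost $KM^R$. One policy built on this fact is minimax optimal up to logarithms for fixed $R$ (for $R=1$, once $N\ge DM^{3/2}$). It is also asymptotically optimal on generic Bernoulli instances.

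Our constants and logarithmic factors are not optimized, and we make no claim about practical performance. When $R$ grows, the upper and lower bounds may differ by a further factor of up to $3^{R/2}$. We have not determined the rate for $R=1$ at horizons below $DM^{3/2}$. Correlated sources, for which (2) fails, need a different notion of certificate.
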